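# Consensus and Conditional Gradients on Slowly Rewired Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus on time-varying undirected graphs with $N$ nodes, bounded degree and condition number at most $\chi$, where at most $r\ge1$ edges are inserted or deleted per round. For $\chi\gtrsim rN$, a linear method that exchanges one pair of vectors per edge reaches accuracy $\varepsilon$ in $O\big(\sqrt{rN\chi\ln(e\chi/(rN))}\,\ln(1/\varepsilon)\big)$ rounds. For $N\lesssim\chi\le N^2$, every sum-preserving method needs $\Omega\big(\min\{\chi,\sqrt{rN\chi}\}\ln(1/\varepsilon)\big)$ rounds in the worst case. This holds even for nonlinear randomized methods with unlimited memory and messages. In this range, such methods can therefore accelerate ordinary gossip exactly when $r=o(\chi/N)$. We apply the upper bound to decentralized conditional gradient optimization.

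## Introduction

The Frank–Wolfe method minimizes a smooth convex function over a convex set by solving a sequence of linear problems on that set. In its decentralized form [1], the function is an average of $N$ local functions, and the nodes obtain its gradient by consensus. Vedernikov, Rogozin and Gasnikov [2] analysed this method on time-varying graphs. Their best communication bound is proportional to the inverse spectral gap of the network, which for bounded degree is of the order of the condition number $\chi$. They also experimented with a graph in which only some edges are replaced at each iteration, and found no dependence of the rate on the number of replaced edges.

This paper determines that dependence in the worst case, up to the square root of a logarithm, for sum-preserving consensus on graphs of bounded degree.

On a fixed graph, Chebyshev acceleration reduces the cost of consensus from $\chi$ to $\sqrt\chi$ [3]. Under arbitrary changes, the factor $\chi$ is optimal for first-order decentralized optimization [4]. Metelev et al. [5] asked whether acceleration survives when few edges change per round, and later showed that two changes per round can already force the factor $\chi$ [6]. The known accelerated guarantees for deterministic sequences need a common connected spanning subgraph [5], long intervals without any change [7, 8], or changes of small operator norm [8]. None of these conditions need hold when one arbitrary edge changes in every round.

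The lower bounds of [4–6] measure the time that information needs to cross the network. On connected graphs this time is less than $N$, so they leave open the range $N\ll\chi\le N^2$. In terms of $N$ alone, consensus takes linear time on a fixed graph [9], while gossip on changing graphs has a quadratic bound [10]. Quadratic lower bounds are known for smooth updates of a single real state [11] and for deterministic load balancing along matchings [12].

Let $r$ be the number of edge changes per round. The results are as follows.

1. For bounded degree and $\chi\gtrsim rN$, a linear method has network factor $\sqrt{rN\chi\ln(e\chi/(rN))}$ (Theorem 1). The changes may occur anywhere, and no edge has to persist.
2. For $N\lesssim\chi\le N^2$, every sum-preserving method has worst-case network factor $\Omega(\min\{\chi,\sqrt{rN\chi}\})$ on graphs of degree at most four (Theorem 2). Memory, messages and local computation are unrestricted.
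3. The assumption of sum preservation cannot be dropped. For inputs of finite length, a method with exponential local computation finishes in $2N$ rounds using short messages (Theorem 3).

For general connected graphs of degree at most four and $1\le r\le N$, the optimal factor for sum-preserving methods is thus $N^{3/2}\sqrt r$, up to $\sqrt{\ln N}$. Section 3 applies the new method to conditional gradient optimization.

Several ideas are borrowed. The algorithm is a damped scattering scheme, as in wave digital filters [13] and lifted Markov chains [14]. Testing a damped evolution against a space-time flow comes from the variational approach to hypocoercivity [15]. An adversary that sorts loads along a line appears in [12]. The main new ingredients are the flow of Lemma 1, which avoids every changing edge at a small cost, and the reduction of Lemma 4, which makes an arbitrary sum-preserving method act like a matching process.

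## 1. Decentralized optimization

### 1.1. Problem statement

The nodes $V=\{1,\dots,N\}$, $N\ge2$, solve

$$\min_{x\in Q} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1.1}$$

where $Q\subset\mathbb R^d$ is convex and compact, and only node $i$ has access to $f_i$. In round $t=0,1,\dots$ they communicate over an undirected graph $G^t=(V,E^t)$. Let $\mathcal L^t$ be its Laplacian, and let $\lambda_2(\mathcal L^t)$ be the second smallest eigenvalue.

**Assumption 1.** There are integers $\Delta,r\ge1$ and a number $\chi$ such that, for every $t$:

1. all degrees of $G^t$ are at most $\Delta$;
2. $\lambda_2(\mathcal L^t)\ge\Delta/\chi$;
3. $|E^{t+1}\mathbin\triangle E^t|\le r$.

Every connected graph has $\lambda_2\ge N^{-2}$, so one may always take $\chi\le\Delta N^2$.

The communication task behind (1.1) is *average consensus*. Node $i$ holds $a_i$ and must output an approximation $y_i$ of $\bar a=\frac1N\sum_j a_j$. We treat scalars; the algorithm acts on vectors coordinatewise. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

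### 1.2. Sum-preserving methods

A *method* runs for a prescribed number $T$ of rounds. In each round every node learns who its current neighbours are, sends them arbitrary messages, and updates its memory. At the end it outputs $y_i$. The nodes may know their indices and all the parameters, and may use private or shared randomness.

**Definition 1.** A method is *sum-preserving* if the following holds for every input and every sequence of graphs of degree at most $\Delta$, connected or not. Whenever no edge joins a set $S\subseteq V$ to its complement during the run,

$$\sum_{i\in S}\mathbb E\,y_i=\sum_{i\in S}a_i .$$

Only the final outputs are constrained. The class contains gossip with Laplacian or Metropolis weights, and Chebyshev and momentum iterations with any fixed restart schedule. It also contains every method that transfers amounts across edges, whatever nonlinear or quantized rule determines those amounts.

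### 1.3. Construction of the algorithm

Node $i$ keeps $\Delta$ registers $\psi_{i1},\dots,\psi_{i\Delta}$ and a slow variable $z_i$. It assigns its current edges to distinct registers. An edge keeps its register as long as it is present, and a new edge takes any free register. No register is reset when the graph changes.

**Algorithm 1 (reflect and swap).** The parameter is an integer $\ell\ge2$, and $\gamma=1/\ell$. Initially $\psi_{ik}=z_i=a_i$. At all times write

$$x_i=\frac1\Delta\sum_{k=1}^\Delta\psi_{ik},\qquad y_i=\frac{x_i+z_i}2 .$$

Each round has two steps.

1. *Local step.* Every node updates simultaneously
$$\psi_{ik}\leftarrow(1-\gamma)(2x_i-\psi_{ik})+\gamma y_i,\qquad z_i\leftarrow(1-\gamma)z_i+\gamma y_i .$$
2. *Communication step.* The endpoints of every present edge swap the contents of the two registers assigned to it.

The output of node $i$ is $y_i$.

The local step preserves each $y_i$, and a swap across $\{i,j\}$ preserves $y_i+y_j$. Hence the method is sum-preserving.

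## 2. Theoretical estimates

### 2.1. Upper bound on the convergence rate

An argument $t$ refers to the state at the start of round $t$.

**Theorem 1.** *Let Assumption 1 hold with $\Delta rN\le\chi\le\Delta N^2$. Put*

$$\kappa=\frac{\chi}{\Delta rN},\qquad \ell=1+\Big\lceil\sqrt{\kappa/\ln(e\kappa)}\Big\rceil,\qquad \tau=\sqrt{\Delta rN\chi\ln(e\kappa)} .$$

*Then, for every input and every $T\ge0$, Algorithm 1 satisfies*

$$\|y(T)-\bar a\mathbf 1\|\le2e^{-cT/\tau}\,\|a-\bar a\mathbf 1\| .$$

The proof uses two lemmas. In both, Assumption 1 holds, $\ell$ is any integer with $2\le\ell\le2N$, and

$$\mu=\chi/\ell^2+\Delta rN\ln\ell\ \ge1 .$$

Orient every pair of nodes arbitrarily. A *flow* $F$ assigns a real number to each oriented pair $e=(i,j)$. Its divergence is defined by $\langle\operatorname{div}F,v\rangle=\sum_eF(e)(v_i-v_j)$.

**Lemma 1.** *For every $b\perp\mathbf 1$ there are flows $F_t$, supported on $E^t$ and equal to zero unless $1\le t\le3\ell-2$, such that*

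$$\sum_t\operatorname{div}F_t=\ell b,\qquad \sum_t\Big(\|\operatorname{div}F_t\|^2+\Delta\|F_{t-1}-(1-\gamma)F_t\|^2\Big)\le C\ell\mu\|b\|^2 .$$

*Proof.* We route $b$ in $\ell$ consecutive graphs and spread each route over time. The spreading is narrower near edges that are about to disappear or have just appeared.

*Paths.* For $s=\ell,\dots,2\ell-1$, let $I_s$ be the electrical flow in $G^s$ with divergence $b$. Then

$$\|I_s\|^2=b^\top(\mathcal L^s)^+b\le\chi\|b\|^2/\Delta .$$

This flow is acyclic. It therefore decomposes into simple paths $\pi$ with weights $\alpha_\pi>0$, which follow the direction of the flow from nodes with $b_i>0$ to nodes with $b_i<0$. The paths through an edge $e$ have total weight $|I_s(e)|$, and those with endpoint $i$ have total weight $|b_i|$. All paths together have weight

$$A=\|b\|_1/2\le\sqrt N\|b\| .$$

*Widths.* Fix $s$ and a path with consecutive edges $e_1,e_2,\dots$. Let $\delta_j$ be the largest integer $\delta\le\ell$ such that $e_j\in E^t$ whenever $|t-s|<\delta$. Define

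$$w_p=\min_j\,(\delta_j+|p-j|).$$

Then $1\le w_p\le\delta_p$ and $|w_{p+1}-w_p|\le1$.

If $\delta_j=\delta<\ell$, then $e_j$ lies in $E^{s+\delta-1}\setminus E^{s+\delta}$ or in $E^{s-\delta+1}\setminus E^{s-\delta}$. For each $\delta$ there are at most $2r$ such edges. Consequently

$$\sum_{p:\,w_p<\ell}\frac1{w_p^2}\le\sum_{j:\,\delta_j<\ell}\ \sum_p\frac1{(\delta_j+|p-j|)^2}\le\sum_{j:\,\delta_j<\ell}\frac3{\delta_j}\le Cr\ln\ell . \tag{2.1}$$

*The flow.* For integers $w\ge1$ and $t$, let

$$K_w(t)=\frac{(w-|t|)_+}{w^2},\qquad h_w(t)=\frac{\mathbb 1[|t|\le w]}{w^2}.$$

We have $\sum_tK_w(t)=1$. For $w\le\ell$, direct calculation gives

$$|K_w(t-1)-(1-\gamma)K_w(t)|\le2h_w(t),\qquad |K_{w+1}(t)-K_w(t)|\le2h_w(t),\qquad K_w(t)\le\frac1{|t|+1}. \tag{2.2}$$

For each triple $(s,\pi,p)$, send the amount $\alpha_\pi K_{w_p}(t-s)$ along $e_p$ in the direction of $\pi$. Let $F_t$ be the sum of these contributions. It has the required support because $w_p\le\delta_p\le\ell$. Also $\sum_tF_t=\sum_sI_s$, which proves the first claim.

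*Narrow triples.* Call a triple *narrow* if $w_p<\ell$. Let $H_i(t)$ be the sum of $\alpha_\pi h_{w_p}(t-s)$ over narrow triples with $i\in e_p$. For fixed $i$ and $s$, these triples have total weight at most $2A$. Hence the terms of $H_i(t)$ with width at least $w$ sum to at most

$$2A\sum_s\max\{w,|t-s|\}^{-2}\le10A/w .$$

Expand the square and charge each product to a factor of smallest width. This gives

$$H_i(t)^2\le20A\sum_{\text{narrow},\ i\in e_p}\frac{\alpha_\pi h_{w_p}(t-s)}{w_p}.$$

Since $\sum_th_w(t)\le3/w$, inequality (2.1) yields

$$\sum_{i,t}H_i(t)^2\le120A\sum_{\text{narrow}}\frac{\alpha_\pi}{w_p^2}\le CA^2\ell r\ln\ell\le C\ell rN\ln\ell\,\|b\|^2 . \tag{2.3}$$

*The time difference.* Apply the first inequality of (2.2) to $F_{t-1}-(1-\gamma)F_t$. The narrow triples contribute a flow of squared norm at most $4\sum_iH_i(t)^2$. The other triples contribute at most $2\ell^{-2}\sum_s|I_s(e)|$ on each edge $e$, hence a flow of squared norm at most $4\chi\|b\|^2/(\Delta\ell^2)$. Summing over at most $3\ell$ rounds and using (2.3) gives the required bound for this term.

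*The divergence.* At an interior node of a path, the two incident widths are equal or differ by one. In the first case the contributions cancel. In the second, the smaller width is less than $\ell$. By (2.2), paths with $i$ as an interior node therefore contribute at most $2H_i(t)$ to $|(\operatorname{div}F_t)_i|$.

Paths with endpoint $i$ contribute at most $|b_i|\sum_s(|t-s|+1)^{-1}\le C|b_i|\ln\ell$. Therefore

$$\sum_t\|\operatorname{div}F_t\|^2\le C\ell\,(rN\ln\ell+\ln^2\ell)\,\|b\|^2\le C\ell\mu\|b\|^2 ,$$

where we used $\ln\ell\le N$. ∎

Algorithm 1 is linear and fixes constant states, so from now on assume $\bar a=0$. Define the energy

$$\mathcal E_t=\sum_i\Big(\frac1\Delta\sum_k\psi_{ik}(t)^2+z_i(t)^2\Big).$$

**Lemma 2.** *The energy is nonincreasing, and $\mathcal E_{t+3\ell}\le e^{-c/\mu}\,\mathcal E_t$ for every $t$.*

*Proof.* Put $g_{ik}=\psi_{ik}-x_i$ and $u_i=(x_i-z_i)/2$. Then

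$$\mathcal E_t=2\|y(t)\|^2+D_t,\qquad D_t=2\|u(t)\|^2+\|g(t)\|^2/\Delta .$$

The local step replaces $(y,u,g)$ by $\big(y,(1-\gamma)u,-(1-\gamma)g\big)$. The communication step permutes the registers. Hence

$$\mathcal E_t-\mathcal E_{t+1}=(2\gamma-\gamma^2)D_t\ge D_t/\ell .$$

Shift time so that the window starts at $0$. We use nothing about the state at that moment except $\sum_iy_i=0$. Set

$$R^2=\sum_{t=0}^{3\ell-1}D_t\le\ell\,(\mathcal E_0-\mathcal E_{3\ell}). \tag{2.4}$$

Since $z(t+1)-z(t)=\gamma u(t)$, the Cauchy–Schwarz inequality gives

$$\|z(t)-z(0)\|^2\le3R^2/\ell\qquad(0\le t\le3\ell). \tag{2.5}$$

Define $v(t)=x(t+1)+x(t)-\gamma u(t)$. From $x=z+2u$ and (2.5),

$$\sum_{t=0}^{3\ell-2}\|v(t)-2z(0)\|^2\le CR^2 . \tag{2.6}$$

Let $e=(i,j)\in E^t$ use register $k$ at $i$ and register $k'$ at $j$. The update gives

$$x_j(t+1)+g_{jk'}(t+1)=x_i(t)-\gamma u_i(t)-(1-\gamma)g_{ik}(t).$$

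Subtract the same identity with the endpoints exchanged. With $\varphi_e=g_{jk'}-g_{ik}$, we obtain

$$v_i(t)-v_j(t)=\varphi_e(t+1)-(1-\gamma)\varphi_e(t). \tag{2.7}$$

The number $\varphi_e(t)$ is defined for $e\in E^{t-1}\cup E^t$. The definition is unambiguous because a surviving edge keeps its registers. Each register serves at most two edges of this union, so

$$\sum_e\varphi_e(t)^2\le4\|g(t)\|^2\le4\Delta D_t . \tag{2.8}$$

Let $b$ be the projection of $z(0)$ onto $\mathbf 1^\perp$, and take the flows of Lemma 1. Multiply (2.7) by $F_t(e)$ and sum by parts in time:

$$2\ell\|b\|^2=\sum_{t,e}\big(F_{t-1}(e)-(1-\gamma)F_t(e)\big)\varphi_e(t)-\sum_t\langle\operatorname{div}F_t,\,v(t)-2z(0)\rangle .$$

By (2.6), (2.8) and Lemma 1, the right side is at most $CR\sqrt{\ell\mu}\,\|b\|$. Thus $\|b\|^2\le C\mu R^2/\ell$.

Choose $t<3\ell$ with $D_t\le R^2/(3\ell)$. The vector $y(t)=z(t)+u(t)$ is orthogonal to $\mathbf 1$, so

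$$\|y(t)\|\le\|b\|+\|z(t)-z(0)\|+\|u(t)\| .$$

Using (2.5) and then (2.4), we conclude that

$$\mathcal E_{3\ell}\le\mathcal E_t\le C\mu R^2/\ell\le C\mu\,(\mathcal E_0-\mathcal E_{3\ell}).$$

Rearranging proves the lemma. ∎

*Proof of Theorem 1.* Here $1\le\kappa\le N$, so $2\le\ell\le2N$. Moreover,

$$\ell\mu=\Delta rN\,(\kappa/\ell+\ell\ln\ell)\le C\tau .$$

Apply Lemma 2, with its constant taken at most one, to $\lfloor T/(3\ell)\rfloor$ consecutive windows. The theorem follows from $\mathcal E_0=2\|a\|^2$ and $\mathcal E_T\ge2\|y(T)\|^2$. ∎

### 2.2. Lower bound

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\Delta=4$, $r\ge1$ and $C_0N\le\chi\le N^2$. For every $T$ and every sum-preserving method with $T$ rounds, there are a nonconstant input and a graph sequence satisfying Assumption 1 such that*

$$\mathbb E\|y-\bar a\mathbf 1\|\ge c\,\exp\Big(-\frac{CT}{\min\{\chi,\sqrt{rN\chi}\}}\Big)\|a-\bar a\mathbf 1\| .$$

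*The sequence does not depend on the outcomes of the method's random choices.*

We divide the nodes into $m$ blocks and join the blocks by successive matchings. The blocks are built so that news of one matching cannot reach the preceding matchings before they disappear.

**Parameters.** For a small absolute constant $c_1\le1/185$, put

$$m=\Big\lfloor c_1\min\big\{\chi/N,\sqrt{r\chi/N}\big\}\Big\rfloor,\qquad \sigma=\lceil4m/r\rceil,\qquad q=\Big\lfloor\frac N{37m\sigma}\Big\rfloor .$$

Choose $C_0$ so that $m\ge3$. We have

$$m\sigma\le m+4m^2/r\le5c_1\chi/N\le N/37, \tag{2.9}$$

so $q\ge1$. Divide $V$ into $m$ blocks whose sizes differ by at most one. Each size lies between $37\sigma q$ and $74\sigma q$.

**Blocks.** We use the standard fact that for every even $n\ge4$ there is a cubic graph on $n$ nodes with $\lambda_2\ge c$ (see [16]). A block contains four such expanders, each on $4q$ nodes: a *centre* and three *terminals*.

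The remaining nodes of the block form $3q$ fixed paths, called *wires*, each with between $7\sigma$ and $25\sigma$ nodes. A terminal together with $q$ wires is an *arm*. The arms are indexed modulo $3$.

Each wire has two optional edges. The *inner* edge joins one end to a private node of the centre. The *outer* edge joins the other end to a private node of its terminal. Each terminal has one more private node, its *port*.

An arm is in *state* $i\in\{1,\dots,q\}$ if exactly the outer edges of wires $1,\dots,i$ and the inner edges of wires $i,\dots,q$ are present. It moves to an adjacent state by one insertion followed by one deletion. The block stays connected throughout.

**Schedule.** A *tick* consists of $2\sigma$ rounds. Insertions take place in its first half and deletions in its second half. A *stage* consists of $q$ ticks. During stage $n=1,2,\dots$, in every block:

- arm $n$ moves from state $1$ to state $q$, one step in each of the first $q-1$ ticks;
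- arm $n-1$ rests in state $q$;
- arm $n-2$ returns from state $q$ to state $1$, again one step per tick.

We keep the blocks in a row with positions $1,\dots,m$. For $n\ge0$, the matching $M_n$ joins the blocks in positions $p$ and $p+1$ for all $1\le p<m$ with $p\equiv n\pmod2$. It uses their ports on arm $n$. Before defining $M_{n+1}$, we may exchange the positions of the two blocks in any pair of $M_n$. Whatever exchanges we make, $M_n\cup M_{n+1}$ joins all the blocks into a path.

The matchings $M_0$ and $M_1$ are present initially. For $n\ge2$, the first tick of stage $n$ inserts $M_n$ and then deletes $M_{n-2}$.

Assign each of the $3m$ arms and each of the $m-1$ values of $p$ a fixed round within a half-tick, with at most $r$ assignments per round. This is possible because $r\sigma\ge4m$. Every change is made in its assigned round. In particular, the lifetime of an edge of $M_n$ does not depend on later exchanges.

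**Lemma 3.** *If $c_1$ is small enough, every such sequence satisfies Assumption 1 with $\Delta=4$.*

*Proof.* The bounds on degrees and on changes hold by construction. In each round, two consecutive matchings are fully present. Contracting every expander to a point therefore gives a connected graph of diameter at most $Cm\sigma$.

Fix $v\in\mathbb R^N$. Within an expander, the squared difference between any two values of $v$ is at most $C$ times the sum of squared differences over its edges. Join two nodes $i,j$ by a shortest path in the contracted graph, and apply the Cauchy–Schwarz inequality to its edges and expanders. This gives

$$(v_i-v_j)^2\le Cm\sigma\,v^\top\mathcal L^tv .$$

Thus $1/\lambda_2(\mathcal L^t)\le CNm\sigma$. By (2.9), this is at most $\chi/4$ for small $c_1$. ∎

Fix the method and the input. For $n\ge-1$, consider the auxiliary run in which the blocks follow their full internal schedules, but only $M_0,\dots,M_n$ are ever used, each during its prescribed lifetime. Let $Y_B(n)$ be the expected sum of the final outputs in block $B$. The graphs in this run may be disconnected, which Definition 1 allows. In particular,

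$$Y_B(-1)=\sum_{i\in B}a_i .$$

**Lemma 4.** *If $M_n$ joins $B$ and $B'$, then*

$$Y_B(n)+Y_{B'}(n)=Y_B(n-1)+Y_{B'}(n-1).$$

*If $B$ is unmatched in $M_n$, then $Y_B(n)=Y_B(n-1)$.*

*Proof.* Add the edges of $M_n$ to the auxiliary sequence one at a time. Compare the runs before and after adding an edge $e$ between $B$ and $B'$, using the same random choices. The state of a node can differ only if it is reached by a time-respecting path that starts at an endpoint of $e$ no earlier than the insertion of $e$. Such a path crosses at most one edge per round.

We claim that no such path leaves $B\cup B'$. This is clear for $n=0$, so let $n\ge1$. The other edges of $M_n$ do not touch these blocks. Matchings older than $M_{n-2}$ have already disappeared. The path would therefore have to use $M_{n-1}$ or $M_{n-2}$. These lie on the other two arms and are gone after the first tick of stage $n+1$.

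Number the ticks from the start of stage $n$. To leave, the path must cross a whole wire of arm $n$, from the terminal to the centre, during ticks $1,\dots,q+1$. In this period the outer edge of wire $i$ is absent before tick $i-1$. If $i<q$, its inner edge is absent after tick $i$. A crossing of any wire must thus take place within three consecutive ticks, or $6\sigma$ rounds. This is impossible because the wire has at least $7\sigma$ nodes.

Adding $e$ therefore changes no output outside $B\cup B'$. The expected total is fixed, so the expected sum over $B\cup B'$ is unchanged too. The pairs of $M_n$ are disjoint, and the lemma follows. ∎

*Proof of Theorem 2.* Give the block initially in position $p$ the total input

$$\sin\frac{\pi p}m-\sin\frac{\pi(p-1)}m ,$$

divided equally among its nodes. Then $\bar a=0$ and $\|a\|^2\le C/N$.

Choose the exchanges inductively. Once $M_n$ is defined, put first in each of its pairs the block with the larger value of $Y_B(n)$. These values are expectations, so the resulting sequence is deterministic.

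Let $P_p(n)$ be the sum of $Y_B(n)$ over the first $p$ positions after these exchanges. Then $P_p(-1)=\sin(\pi p/m)$ and $P_0(n)=P_m(n)=0$. For $1\le p<m$, Lemma 4 gives

$$P_p(n)\ge\frac{P_{p-1}(n-1)+P_{p+1}(n-1)}2\qquad\text{if }p\equiv n\pmod2,$$

and $P_p(n)=P_p(n-1)$ otherwise. By induction,

$$P_p(n)\ge\cos^{n+1}(\pi/m)\,\sin(\pi p/m).$$

Take $n=\max\{1,\lceil T/(2\sigma q)\rceil\}$. During the first $T$ rounds, the auxiliary sequence with index $n$ coincides with the full sequence, which satisfies Assumption 1 by Lemma 3. The Cauchy–Schwarz inequality gives

$$\mathbb E\|y\|\ge N^{-1/2}P_{\lfloor m/2\rfloor}(n)\ge c\,\cos^{n+1}(\pi/m)\,\|a\| .$$

Finally, $\cos(\pi/m)\ge e^{-C/m^2}$ and $\sigma q\ge N/(74m)$. Hence the right side is at least $c\,e^{-CT/(mN)}\|a\|$. Since $mN\ge c\min\{\chi,\sqrt{rN\chi}\}$, the theorem follows. ∎

For a class of graph sequences, let $T^*(\varepsilon)$ be the least number of rounds in which some sum-preserving method guarantees $\mathbb E\|y-\bar a\mathbf 1\|\le\varepsilon\|a-\bar a\mathbf 1\|$ for all inputs and all sequences in the class.

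**Corollary 1.** *Let $\varepsilon$ be at most a sufficiently small absolute constant.*

*(a) Consider Assumption 1 with $\Delta=4$ and $C_0N\le\chi\le N^2$. If $\chi\le4rN$, then $T^*(\varepsilon)=\Theta(\chi\ln(1/\varepsilon))$. Otherwise,*

$$c\sqrt{rN\chi}\ \le\ \frac{T^*(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ C\sqrt{rN\chi\ln\frac{e\chi}{rN}} .$$

*In particular, $T^*(\varepsilon)=o(\chi\ln(1/\varepsilon))$ if and only if $r=o(\chi/N)$.*

*(b) Consider all sequences of connected graphs of degree at most four with at most $r$ changes per round. If $N\ge C_0$ and $1\le r\le N$, then*

$$cN^{3/2}\sqrt r\ \le\ \frac{T^*(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ CN^{3/2}\sqrt{r\ln(eN/r)} .$$

*Proof.* Ordinary gossip with the matrices $I-\mathcal L^t/(2\Delta)$ contracts the error by the factor $1-1/(2\chi)$ in each round. Together with Theorems 1 and 2, this gives (a). For (b), use Theorem 1 with $\chi=4N^2$ and Theorem 2 with $\chi=N^2$. ∎

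### 2.3. Methods that do not preserve the sum

With unlimited messages, the nodes can forward all inputs and finish in $N-1$ rounds. Thus Theorem 2 needs some restriction on the method. The next theorem shows that, for small $r$, a restriction on message length alone would not suffice. Its proof is a random binning argument, close to the spreading and counting arguments of Haeupler and Karger [17].

**Theorem 3.** *Let Assumption 1 hold, and let each input be a string of $\beta$ bits. There is a deterministic method, with unrestricted local computation, by which every node learns all inputs in $2N$ rounds. Its messages have $2\beta+O((\Delta+r)\ln N)$ bits.*

*Proof.* A *scenario* consists of the inputs and the first $2N$ graphs. Listing the initial neighbours and then the changes shows that there are at most $2^{N\beta'}$ admissible scenarios, where

$$\beta'=\beta+(\Delta+4r)\lceil\log_2N\rceil .$$

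The *view* of a node consists of its input and the messages it has received, with their senders and rounds. Let each node broadcast a hash of its view of length $h=2\beta'+3$. Choose an independent uniformly random hash function for each node and round.

Fix two scenarios with different inputs. Let $S_t$ be the set of nodes whose views in the two scenarios differ at time $t$. These sets are nonempty and nondecreasing. If $S_t\ne V$, some edge of the first scenario leaves $S_t$ in round $t$. Its outer endpoint joins $S_{t+1}$ unless the two different views of its inner endpoint have the same hash. Conditionally on the past, that collision has probability $2^{-h}$.

If $S_{2N}\ne V$, the set failed to grow in at least $N$ rounds. This has probability at most $2^{2N-hN}$. The sum over all pairs of scenarios is at most $2^{2N\beta'+2N-hN}<1$. Hence, for some fixed choice of the hash functions, the final view of every node determines all inputs. The node recovers them by searching through the scenarios. ∎

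## 3. Application to the conditional gradient method

We return to problem (1.1) and combine Algorithm 1 with the conditional gradient sliding scheme of Lan and Zhou [18]. We use the following result of Jaggi [19, Theorem 2]. For a convex $L'$-smooth function $\phi$ on a convex compact set $Q$ of diameter $\rho$, the Frank–Wolfe method finds $p\in Q$ with

$$\max_{x\in Q}\langle\nabla\phi(p),p-x\rangle\le\eta$$

in $O(1+L'\rho^2/\eta)$ linear minimizations.

**Corollary 2.** *Let the assumptions of Theorem 1 hold, and let $\tau$ be as defined there. Let $Q$ have diameter $\rho$. Suppose that each $f_i$ is convex and $L$-smooth, with $\|\nabla f_i\|\le G$ on $Q$. For $0<\varepsilon\le L\rho^2$, all nodes can obtain the same point $\hat x\in Q$ with $f(\hat x)-\min_Qf\le\varepsilon$ using*

$$O\Big(\tau\sqrt{\frac{L\rho^2}\varepsilon}\,\ln\Big(2+\frac{NG\rho}\varepsilon\Big)\Big)$$

*communication rounds with one vector per message. The method uses $O(\sqrt{L\rho^2/\varepsilon})$ gradient evaluations per node and $O(L\rho^2/\varepsilon)$ linear minimizations in the whole network.*

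*Proof.* Put $n=\lceil\sqrt{6L\rho^2/\varepsilon}\,\rceil$, $\theta_k=2/(k+1)$ and $\eta_k=L\theta_k\rho^2/n$. Node 1 starts from $p_0=\hat x_0\in Q$. Iteration $k=1,\dots,n$ has four steps.

1. Node 1 floods the point $\xi_k=(1-\theta_k)\hat x_{k-1}+\theta_kp_{k-1}$. This takes fewer than $N\le\tau$ rounds.
2. The nodes run Algorithm 1 on the vectors $\nabla f_i(\xi_k)$ for enough rounds that node 1 obtains $\tilde g_k$ with $\|\tilde g_k-\nabla f(\xi_k)\|\le\eta_k/(2\rho)$. Since $\eta_k\ge c\varepsilon$, Theorem 1 shows that $O(\tau\ln(2+NG\rho/\varepsilon))$ rounds suffice.
3. Node 1 applies the Frank–Wolfe method, with tolerance $\eta_k/2$, to $\phi(p)=\langle\tilde g_k,p\rangle+\frac{L\theta_k}2\|p-p_{k-1}\|^2$. It obtains $p_k$ after $O(n)$ linear minimizations.
4. Node 1 sets $\hat x_k=(1-\theta_k)\hat x_{k-1}+\theta_kp_k$.

Let $x^*$ be a minimizer. Steps 2 and 3 give

$$\langle\nabla f(\xi_k)+L\theta_k(p_k-p_{k-1}),\,p_k-x^*\rangle\le\eta_k .$$

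Write $\Phi_k=f(\hat x_k)-f(x^*)$. By smoothness, convexity and this inequality,

$$\begin{aligned}\Phi_k&\le(1-\theta_k)\Phi_{k-1}+\theta_k\langle\nabla f(\xi_k),p_k-x^*\rangle+\tfrac{L\theta_k^2}2\|p_k-p_{k-1}\|^2\\ &\le(1-\theta_k)\Phi_{k-1}+\tfrac{L\theta_k^2}2\big(\|p_{k-1}-x^*\|^2-\|p_k-x^*\|^2\big)+\theta_k\eta_k .\end{aligned}$$

Divide by $\theta_k^2$ and sum over $k$. We have $\theta_1=1$, and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge2$. Hence $\Phi_n\le\frac32L\rho^2\theta_n^2\le\varepsilon$. Node 1 then floods $\hat x=\hat x_n$. ∎

On connected graphs of bounded degree with a constant number of changes per round, the network factor in Corollary 2 is $O(N^{3/2}\sqrt{\ln N})$. The corresponding factor for ordinary gossip can be of order $N^2$.

## 4. Conclusion

For sum-preserving consensus on graphs of degree at most four, with $N\lesssim\chi\le N^2$, the number $r$ of edge changes per round has two regimes. Below $\chi/N$, the optimal worst-case time grows as $\sqrt r$, up to the square root of a logarithm. Above $\chi/N$, it no longer depends on $r$, and ordinary gossip is optimal.

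Three questions remain open. The bounds differ by the factor $\sqrt{\ln(e\chi/(rN))}$. The correct dependence on large degrees is not determined, so the results do not explain the experiments of [2], which used dense random graphs. Finally, Theorem 2 concerns consensus, and does not show that the communication bound of Corollary 2 is optimal for problem (1.1).
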